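# When Stable Blankets Solve Prediction-Intervention Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a prediction-intervention game, a leader publishes a predictor of a response $Y$, and a follower answers by intervening on covariates in a structural causal model. Kühne, Schur and Peters proved that the stable-blanket predictor is optimal against an adversarial follower with strong interventions. For a follower who only wants a favorable prediction, they compared it with the predictor based on the causal parents and left the optimal strategy open. We prove a lower bound for all measurable predictors that contains their worst-case theorem and extends it to non-adversarial followers. When the mechanisms of the targets are unrestricted and a graphical condition holds, the bound covers arbitrary preferences over predictions and covariates. The stable blanket then solves the game whenever its risk is constant across environments. If its risk varies, we find the exact value for followers who can be deterred by a bad prediction. The graphical condition is also necessary: without it, the stable blanket can be beaten by an arbitrarily large factor in almost every binary model. Finally, for additive Gaussian mechanisms, we solve the game on every graph, assuming only shift interventions.

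## 1 Introduction

We study a Stackelberg game in which a leader commits to a function $f$ that predicts $Y$ from covariates $X$. A follower then changes the mechanisms of some covariates in a structural causal model (SCM), and the leader is evaluated on the resulting distribution. Kühne, Schur and Peters [1] introduced this game and proposed to predict from the stable blanket, which excludes the manipulable children of $Y$ and their descendants. We ask when this is the best strategy against a follower who is not an adversary.

**Example.** A lender predicts repayment $Y\sim\mathrm{Ber}(1/2)$ under the Brier score. An external check $X_2$ equals $Y$ flipped with probability $1/4$. Applicants know $Y$, fill in a binary field $X_1$ as they like, and maximize their expected score. The stable-blanket predictor $1/4+x_2/2$ has risk $3/16$ and is worst-case optimal.

Suppose that applicants choose $X_1$ without seeing $X_2$. Let the lender keep this predictor when $x_1=1$ and predict $2/5$ when $x_1=0$. Choosing $X_1=1$ gives an expected score of $3/8$ if $Y=0$ and $5/8$ if $Y=1$. Applicants therefore set $X_1=Y$, and the risk falls to $\frac12(\frac4{25}+\frac3{16})<\frac3{16}$. If applicants do see $X_2$, our results show that no predictor improves on $3/16$. The answer thus depends on what the follower observes, which is irrelevant for the worst-case problem.

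**Related work.** The closest work is [1], which has two main theorems.

- Their Thm. 5 shows that, under strong interventions, the stable-blanket predictor minimizes the worst-case risk among all measurable predictors. This settles the adversarial game.
- Their Thm. 3 also covers followers who maximize an affine function of the prediction minus a cost. It compares the stable blanket only with the parents of $Y$.

The stable blanket is due to Pfister et al. [2]. Other guarantees for invariant predictors [3, 4, 5, 6] concern the worst-case risk. In causal strategic prediction [7, 8], Góis et al. [9] show that a causal classifier attains zero error if the region of ambiguous outcomes is bounded and the agents' budget is large. In our setting the response may remain noisy under every intervention.

Several of our tools are borrowed. The effect in the example is known from mechanism design with imperfect evidence [10]. Our counterexamples use the side bets of Crémer and McLean [11] and Riordan and Sappington [12], and Thm. 6 uses a forcing contract [13]. The closure in Def. 3 is that of implied variables in influence diagrams [14, 15]. Conditional resampling is familiar from randomization tests [16]. The Gaussian predictor of §5 is an instance of graph surgery [4]. Its analysis adapts the argument behind the van Trees inequality [17] and the differential inequality of Hodges and Lehmann [18].

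**Contributions.**

(i) We extend [1, Thm. 5] from the worst-case risk to the game objective (Thm. 2). We give a graphical condition under which this covers arbitrary utilities of the prediction and the covariates (Thm. 4).

(ii) We bound what the leader can gain from manipulation costs (Prop. 5), and determine the value of the game when the follower can be deterred (Thm. 6).

(iii) We characterize the graphs on which the stable blanket always solves the game (Thm. 7 and Cor. 8).

(iv) For additive Gaussian mechanisms, we give the value and an optimal strategy on every graph, without strong interventions (Thm. 9).

## 2 Prediction-intervention games

**The model.** We use the setting of [1]. Predictions lie in $\mathcal A=\mathbb R$ for regression and in $\mathcal A=[0,1]$ for a binary response. The variables $Y,X_1,\dots,X_d$ take values in Borel subsets of $\mathbb R$ and follow an acyclic SCM with independent noises. Its DAG $\mathcal G$ has an additional source node $E$, whose children $T\not\ni Y$ are the intervention targets. Here $\mathcal G$ is the deployment graph, so it contains every input that the follower may use. We omit $E$ from parent sets, and an assignment may ignore some of its parents.

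An environment $e\in\mathcal E$ specifies an assignment $X_k:=h^e_k(X_{\mathrm{PA}(k)},\varepsilon_k)$ for each $k\in T$, where we may take $\varepsilon_k$ to be uniform on $[0,1]$. Nothing else depends on $e$. We write $\mathbb P_e$ and $\mathbb E_e$ for the induced law and expectation. A set $F\subseteq T$ is *free* if $\mathcal E$ is closed under replacing the assignments of $F$ by arbitrary measurable ones.

**The leader's loss.** The risk is $R_e(f)=\mathbb E_e[\ell(Y,f(X))]$. The loss $\ell\ge0$ is consistent for the mean: under any law of $Y$ with finite mean, that mean minimizes $q\mapsto\mathbb E[\ell(Y,q)]$.

**The game.** The follower maximizes a utility $V_e(f)$ over $e\in\mathcal E$, and $\mathcal E^*(f)$ denotes the set of maximizers. As in [1], best responses are required to exist. We call a measurable $f$ *admissible* if $V_e(f)\in[-\infty,\infty)$ is defined for all $e$ and attains a finite maximum. The leader's objective and the value of the game are

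$$L(f)=\sup_{e\in\mathcal E^*(f)}R_e(f),\qquad L^*=\inf_{f\text{ admissible}}L(f).\tag{1}$$

An admissible $f$ with $L(f)=L^*$ *solves the game*.

**The follower's objective.** We consider utilities

$$V_e(f)=\lambda R_e(f)+W_e(f),\qquad\lambda\ge0,\tag{2}$$

with $0\cdot\infty=0$. The main case is

$$W_e(f)=\mathbb E_e[u(f(X),X)]-c(e),\tag{3}$$

for a measurable $u$ and a cost $c:\mathcal E\to\mathbb R$. The two classes in [1, Thm. 3] are $\lambda=1$, $W=0$ and $\lambda=0$, $u(q,x)=\alpha+\beta q$. The form (3) also covers mixtures of these, risk-averse followers, and followers who only want to pass a threshold. A cost that is a fixed function of $X$ can be included in $u$.

**The stable blanket.** Define

$$I=\mathrm{CH}(Y)\cap T,\qquad D=I\cup\mathrm{DE}(I),\qquad N=\{1,\dots,d\}\setminus D.$$

Thus $I$ contains the intervened children of $Y$, and $D$ is the set of forbidden descendants of [1]. The stable blanket $S\subseteq N$ consists of the parents of $Y$, the children of $Y$ in $N$, and the other parents of these children. We use the following form of its invariance [1, 2].

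**Lemma 1.** *There is a Markov kernel $Q$ such that, for every $e\in\mathcal E$, the conditional law of $Y$ given $X_N$ under $\mathbb P_e$ is $Q(\cdot\mid X_S)$.*

We assume that these laws have finite means, and define

$$f_{\mathrm{SB}}(x)=\int y\,Q(dy\mid x_S),\qquad r(e)=R_e(f_{\mathrm{SB}}).$$

We also assume that $r(e)<\infty$ for all $e$. All proofs are in Appx. A.

## 3 Optimality of the stable blanket in the game

### 3.1 A lower bound for all predictors

A worst-case analysis needs an environment in which $X_D$ is uninformative. In the game, the follower must also be willing to choose it. It suffices that this holds on average.

**Assumption 1 (Decoy interventions).** For every admissible $f$ and every $e$ with $W_e(f)>-\infty$, there is a family $(e_\omega)\subseteq\mathcal E$ indexed by a probability space $(\Omega,\nu)$, with $\mathbb P_{e_\omega}$ and $W_{e_\omega}(f)$ measurable in $\omega$, such that

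1. $\int\mathbb P_{e_\omega}(X_S\in\cdot)\,d\nu=\mathbb P_e(X_S\in\cdot)$;
2. $Y\perp\!\!\!\perp X_D\mid X_N$ under every $\mathbb P_{e_\omega}$;
3. $\int W_{e_\omega}(f)\,d\nu\ge W_e(f)$.

**Theorem 2 (Lower bound in the game).** *Consider a follower (2) for which Asm. 1 holds. For every admissible $f$ and every $e^*\in\mathcal E^*(f)$,*

$$L(f)\ \ge\ \sup\{r(e):e\in\mathcal E,\ W_e(f)\ge W_{e^*}(f)\}\ \ge\ r(e^*).$$

*If $\lambda>0$, the same holds with $R_{e^*}(f)$ in place of $L(f)$.*

For $W=0$ and a point mass $\nu$, Asm. 1 is exactly the first strong-intervention assumption of [1], which is implied by their second one. Taking also $\lambda=0$ makes every $f$ admissible and every environment a best response. The theorem then reads $\sup_eR_e(f)\ge\sup_eR_e(f_{\mathrm{SB}})$, which is [1, Thm. 5].

### 3.2 A graphical condition

We construct decoys by giving the intervened children a fresh draw from $Q(\cdot\mid X_S)$ in place of $Y$. For this they need to know $X_S$. They may observe it, or they may reconstruct it from the follower's own rules for other targets.

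**Definition 3 (Implied covariates).** For $F\subseteq T$ and $j\in I$, let $K_F(j)$ be the smallest subset of $N$ that contains $\mathrm{PA}(j)\cap N$ and every $k\in F\cap N$ with $\mathrm{PA}(k)\subseteq K_F(j)$.

**Assumption 2 (Informed interventions).** There is a free set $F$ with $I\subseteq F\subseteq T$ such that

$$\mathrm{CH}(Y)\cap D=I\qquad\text{and}\qquad S\subseteq K_F(j)\ \text{ for all }j\in I.\tag{4}$$

The first part of (4) is the graphical condition of [1]; see also [6]. The second part is the additional requirement for non-adversarial followers. Interventions on $T\setminus F$ may be constrained in any way.

**Theorem 4 (Game optimality of the stable blanket).** *Let Asm. 2 hold. Consider a follower (2)–(3) with any $\lambda\ge0$, any $u$, and any cost $c(e)$ that does not depend on the assignments of $F$. Then Asm. 1 holds, so*

$$L(f)\ge R_{e^*}(f_{\mathrm{SB}})\qquad\text{for all admissible }f\text{ and all }e^*\in\mathcal E^*(f).$$

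*In particular, if $r$ is constant, then $f_{\mathrm{SB}}$ solves the game for every such follower for which it is admissible.*

In the last case, the leader needs no knowledge of $\lambda$, $u$ or $c$. The risk $r$ is constant if no target lies in $S$ or among its ancestors.

It is also constant under the squared loss, for any targets, if $Y$ and its children $i\in N$ have assignments

$$Y:=\mu_Y(X_{\mathrm{PA}(Y)})+\varepsilon_Y,\qquad X_i:=b_iY+\mu_i(X_{\mathrm{PA}(i)\setminus\{Y\}})+\varepsilon_i,\tag{5}$$

with square-integrable noises. Indeed, $X_N$ depends on these noises only through the residuals $b_i\varepsilon_Y+\varepsilon_i$, and it determines these residuals. Hence

$$r(e)=\mathbb E\big[\operatorname{Var}\big(\varepsilon_Y\mid(b_i\varepsilon_Y+\varepsilon_i)_{i\in\mathrm{CH}(Y)\cap N}\big)\big].\tag{6}$$

This includes linear SCMs with non-Gaussian noise. The deployment graph of the running example in [1] satisfies (4) with $F=I$.

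For utilities that are affine in the prediction, we can allow arbitrary costs and arbitrary tie-breaking.

**Proposition 5 (Costly manipulation).** *Let Asm. 2 hold, let $\ell$ be the squared loss, and let $Y$ take values in an interval of length $B>0$. Suppose $V_e(f)=\beta\,\mathbb E_e[f(X)]-c(e)$ with $\beta\ne0$, and $|c(e)-c(e')|\le\delta$ whenever $e$ and $e'$ agree outside $F$. For every admissible $f$ and every $e^*\in\mathcal E^*(f)$,*

$$R_{e^*}(f)\ \ge\ r(e^*)+\mathbb E_{e^*}\big[(f(X)-f_{\mathrm{SB}}(X))^2\big]-\frac{2B\delta}{|\beta|}.$$

The linear order in $\delta$ cannot be improved. Take $E\to X_1\leftarrow Y$ with $X_1$ binary, $Y\sim\mathrm{Ber}(1/2)$, $\beta=1$ and $c(e)=\delta\,\mathbb P_e(X_1\ne Y)$. For $0<\delta'<\delta\le1$, the predictor $\frac12+\delta'(x_1-\frac12)$ induces $X_1=Y$. Its risk is $(1-\delta')^2/4$, whereas $r=1/4$.

### 3.3 The value of the game when the risk varies

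By Thm. 4, a predictor can beat $f_{\mathrm{SB}}$ only by inducing a more favorable distribution of $X_S$. We now determine how much this gains.

A *plan* $a$ is an environment in which every target $k$ is a deterministic function $a_k$ of its parents other than $Y$. The leader can check from $x$ whether a plan was followed. For $q_0\in\mathcal A$, define

$$f_a(x)=\begin{cases}f_{\mathrm{SB}}(x)&\text{if }x_k=a_k(x_{\mathrm{PA}(k)\setminus\{Y\}})\text{ for all }k\in T,\\ q_0&\text{otherwise.}\end{cases}$$

**Theorem 6 (Value of the game).** *Let $T$ be free and $V_e(f)=\mathbb E_e[u(f(X),X)]$. Suppose that $u(q_0,x)<u(f_{\mathrm{SB}}(x'),x')$ for all $x,x'$, and that both sides are bounded. Then every $f_a$ is admissible and $L(f_a)=r(a)$. If (4) holds with $F=T$, then*

$$L^*=\inf_aL(f_a)=\inf_{e\in\mathcal E}r(e).$$

A suitable $q_0$ exists in regression if $u(q,x)=\beta q-\tilde c(x)$ with $\beta\ne0$, and $\tilde c$ and $f_{\mathrm{SB}}$ are bounded. In classification, $q_0=0$ works if $f_{\mathrm{SB}}>0$ and $u$ is a strictly increasing function of $q$ alone. The value against such followers is $\inf_er(e)$, whereas the optimal worst-case risk is $\sup_er(e)$.

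## 4 Necessity of the graphical condition

If (4) fails, the follower has private information about a covariate that they do not observe. The leader can use this to elicit $Y$.

**Theorem 7 (Generic counterexamples).** *Let all variables be binary, let $\ell$ be the Brier score, and let $T$ be free. Suppose that (4) fails for $F=T$. Then there is $j\in I$ such that, for Lebesgue-almost all conditional probability tables of the non-target variables, the following holds. We have $\inf_er(e)>0$, and for every $\kappa\in(0,1)$ the game with $V_e(f)=\mathbb E_e[f(X)-\kappa X_j]$ has value*

$$L^*\le(1-\kappa)^2/4.$$

*This also holds for some tables under which $r$ is constant.*

Thus $f_{\mathrm{SB}}$ is suboptimal by an unbounded factor as $\kappa\to1$. These followers belong to the second class of [1]. If only the second part of (4) fails, $f_{\mathrm{SB}}$ is nevertheless worst-case optimal.

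**Corollary 8 (Characterization).** *Fix $\mathcal G$. Consider all games on $\mathcal G$ in which $T$ is free, the follower is of the form (2)–(3) with $c=0$, and $f_{\mathrm{SB}}$ is admissible.*

*(i) $f_{\mathrm{SB}}$ solves all such games with constant $r$ if and only if (4) holds with $F=T$.*

*(ii) $f_{\mathrm{SB}}$ solves all such games if and only if, in addition, no target lies in $S$ or among its ancestors.*

## 5 Gaussian mechanisms on arbitrary graphs

We now drop both parts of (4), and we no longer require any target to be free. Let $C=\mathrm{CH}(Y)\setminus T$. For $e\in\mathcal E$ and $t\in\mathbb R$, obtain $e_t$ from $e$ by evaluating the assignment of every $j\in I$ at $Y+t$ instead of $Y$.

**Assumption 3 (Gaussian mechanisms and shifts).** The loss is the squared loss, and $Y$ is integrable in every environment. The assignments of $Y$ and of all $i\in C$ have the form (5), with $b_i\ne0$ and centered Gaussian noises of variances $\sigma_Y^2,\sigma_i^2>0$. Moreover, $e_t\in\mathcal E$ for all $e\in\mathcal E$ and $t\in\mathbb R$.

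The functions $\mu_Y,\mu_i$ and all other mechanisms are arbitrary. In a linear SCM, $e_t$ only adds constants to the intervened children. So Asm. 3 covers linear-Gaussian models with mean shifts, in which no environment makes $X_D$ uninformative. Define

$$J=\frac1{\sigma_Y^2}+\sum_{i\in C}\frac{b_i^2}{\sigma_i^2},\qquad f^\circ(x)=\frac1J\left(\frac{\mu_Y(x_{\mathrm{PA}(Y)})}{\sigma_Y^2}+\sum_{i\in C}\frac{b_i\big(x_i-\mu_i(x_{\mathrm{PA}(i)\setminus\{Y\}})\big)}{\sigma_i^2}\right).$$

**Theorem 9 (Solution of the Gaussian game).** *Let Asm. 3 hold, and let*

$$V_e(f)=\lambda R_e(f)+\beta\,\mathbb E_e[f(X)]-c(e),$$

*where $\lambda\ge0$, $\beta\in\mathbb R$, and $c(e_t)=c(e)$ for all $e$ and $t$.*

*(i) $R_e(f^\circ)=1/J$ for all $e\in\mathcal E$.*

*(ii) Every admissible $f$ satisfies $L(f)\ge1/J$. Equality holds if and only if $f(X)=f^\circ(X)$ almost surely under every $e\in\mathcal E^*(f)$. If $(\lambda,\beta)\ne(0,0)$, then $R_e(f)\ge1/J$ at every best response $e$.*

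*(iii) If $e\mapsto\beta\,\mathbb E_e[Y]-c(e)$ has a maximizer, then $f^\circ$ solves the game and $L^*=1/J$. In this case, $f_{\mathrm{SB}}$ solves the game if and only if $\mathrm{CH}(Y)\cap D=I$.*

The cost may depend arbitrarily on the assignments of $T\setminus I$, including interventions on the causes of $Y$. In particular, the gain in the introductory example has no Gaussian counterpart, even among nonlinear predictors.

## 6 Discussion and future work

We have extended the optimality of the stable blanket from the worst-case problem to the game itself, and identified the graphs on which this extension holds. Unlike the comparison with the parents in [1, Thm. 3], our results require $\mathcal E$ to contain certain interventions. Some such requirement is unavoidable: if $\mathcal E$ is a single environment, the regression on all covariates is optimal.

For $\lambda=0$, Thms. 2 and 4 use the supremum over best responses in (1), which is the convention of [1]. Prop. 5 does not, and neither does Thm. 9 when $(\lambda,\beta)\ne(0,0)$.

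We have not determined the exact value for non-Gaussian models that violate (4), or for general followers when $r$ varies. Hidden variables and finite samples are also left open.

## A Proofs

The set $N\cup\{Y\}$ is closed under taking parents. Hence $(Y,X_N)$ does not depend on the assignments of $D$ and is independent of the noises $\varepsilon_D$. Also, no target in $N$ has $Y$ as a parent. We use these facts throughout.

### A.1 Proof of Lem. 1

Generate the variables of $N\cup\{Y\}$ in a topological order, and track the conditional law of $Y$ given the covariates generated so far. When $Y$ is generated, this law is given by its own assignment. It is therefore independent of $e$ and involves only coordinates in $S$. We show that each later node $k\in N$ preserves these two properties.

If $k$ is not a child of $Y$, then $X_k$ is conditionally independent of $Y$ given the earlier covariates, and the conditional law is unchanged.

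If $k$ is a child of $Y$, then $k\notin T$, and $S$ contains $k$ and its other parents. The joint conditional law of $(Y,X_k)$ given the earlier covariates is then a kernel with both properties. Disintegrating it with respect to $X_k$, which can be done measurably on Borel spaces [19, Ch. 1], gives the next conditional law. The final kernel is $Q$. ∎

### A.2 Proof of Thm. 2

Fix $e$ with $W_e(f)\ge W_{e^*}(f)$, and take $(e_\omega)$ from Asm. 1. By its second part and Lem. 1, the law of $Y$ given $X$ under $e_\omega$ is $Q(\cdot\mid X_S)$. Set $H(x_S)=\int\ell(y,f_{\mathrm{SB}}(x))\,Q(dy\mid x_S)$. Consistency of $\ell$ gives $R_{e_\omega}(f)\ge\mathbb E_{e_\omega}[H(X_S)]$. By the first part of Asm. 1,

$$\int R_{e_\omega}(f)\,d\nu\ \ge\ \mathbb E_e[H(X_S)]=r(e).\tag{7}$$

**Case 1: $\lambda>0$.** Since $e^*$ is a best response, $\lambda R_{e_\omega}(f)\le V_{e^*}(f)-W_{e_\omega}(f)$ for all $\omega$. Integrating, and using (7) and the third part of Asm. 1, gives

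$$\lambda r(e)\le V_{e^*}(f)-W_e(f)\le\lambda R_{e^*}(f).$$

**Case 2: $\lambda=0$.** Here $W_{e_\omega}(f)\le W_{e^*}(f)$ for all $\omega$, while the integral of the left-hand side is at least $W_{e^*}(f)$. So $e_\omega\in\mathcal E^*(f)$ for $\nu$-almost all $\omega$, and (7) yields $L(f)\ge r(e)$.

Taking the supremum over $e$ proves the first inequality. The choice $e=e^*$ gives the second. ∎

### A.3 Proofs of Thm. 4 and Prop. 5

We first construct the decoys.

**Lemma 10.** *Let Asm. 2 hold, let $e\in\mathcal E$, and let $w\ge0$ be measurable with $\int w(y,x_S)\,Q(dy\mid x_S)=1$ for all $x_S$. There is a measurable family $(e_\omega)\subseteq\mathcal E$, agreeing with $e$ outside $F$, such that $Y\perp\!\!\!\perp X_D\mid X_N$ under every $e_\omega$ and*

$$\int\mathbb E_{e_\omega}[g(X)]\,d\nu=\mathbb E_e[g(X)\,w(Y,X_S)]\tag{8}$$

*whenever $g\ge0$ or the integrand on the right is integrable.*

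*Proof.* Let $\tilde y(x_S,\cdot)$ be the quantile function of $w(y,x_S)Q(dy\mid x_S)$. Under $\nu$, let $\omega=(\omega_0,(\omega_k)_{k\in F})$ have independent uniform coordinates. We define $e_\omega$ in two steps.

First, in the assignment $h_k^e$ of each $k\in F$, replace $\varepsilon_k$ by the constant $\omega_k$. These targets are now deterministic functions of their parents. By induction along Def. 3, for each $j\in I$, every variable in $K_F(j)$ is a measurable function of $X_{\mathrm{PA}(j)\cap N}$. By (4), we can write $X_S=\phi_{j,\omega}(X_{\mathrm{PA}(j)\cap N})$.

Second, in the assignment of each $j\in I$, replace the input $Y$ by $\tilde y(\phi_{j,\omega}(X_{\mathrm{PA}(j)\cap N}),\omega_0)$. This uses only parents of $j$, so $e_\omega\in\mathcal E$. It does not affect $X_N$, so all $j\in I$ receive the same value $\tilde Y=\tilde y(X_S,\omega_0)$.

Solving the assignments of $D$ under $e$ gives $X_D=\Phi(Y,X_N,\varepsilon_D)$ for a measurable $\Phi$. By (4), $Y$ enters these assignments only at the nodes of $I$. Under $e_\omega$ we therefore have $X_D=\Phi(\tilde Y,X_N,\varepsilon_D)$, with the noises of $F$ frozen. This is a function of $X_N$ and of noises independent of $(Y,X_N)$, which proves the conditional independence. The representation also shows that $(X,Y)$ is jointly measurable in $\omega$ and the remaining noises.

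Now draw $\omega\sim\nu$. This restores the original joint law of the noises. So $(X_N,\varepsilon_D)$ has the same law as under $e$, and given this pair, $\tilde Y$ has law $w(y,X_S)Q(dy\mid X_S)$. Under $e$, the law of $Y$ given this pair is $Q(\cdot\mid X_S)$. Both sides of (8) thus equal

$$\mathbb E_e\int g\big(X_N,\Phi(y,X_N,\varepsilon_D)\big)\,w(y,X_S)\,Q(dy\mid X_S).\qquad∎$$

*Proof of Thm. 4.* Apply Lem. 10 with $w=1$. It gives the second part of Asm. 1 directly, and (8) gives the first. The third follows from (8) with $g(x)=u(f(x),x)$, because $c(e_\omega)=c(e)$. The bound now follows from Thm. 2. If $r$ is constant and $f_{\mathrm{SB}}$ is admissible, then $L(f_{\mathrm{SB}})$ equals this constant. ∎

*Proof of Prop. 5.* We may take $Q$ to be supported in the given interval. Then

$$w(y,x_S)=1+\operatorname{sign}(\beta)\,\frac{y-f_{\mathrm{SB}}(x)}{B}$$

satisfies the conditions of Lem. 10, which we apply at $e^*$. Optimality of $e^*$ gives $\beta\,\mathbb E_{e_\omega}[f]\le\beta\,\mathbb E_{e^*}[f]+\delta$ for all $\omega$. Since $f$ is $\mathbb P_{e^*}$-integrable and $w\le2$, (8) yields

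$$\mathbb E_{e^*}[f\cdot(Y-f_{\mathrm{SB}})]\le B\delta/|\beta|.$$

Since $\mathbb E_{e^*}[f_{\mathrm{SB}}\cdot(Y-f_{\mathrm{SB}})]=0$, expanding the square gives

$$R_{e^*}(f)=r(e^*)+\mathbb E_{e^*}[(f-f_{\mathrm{SB}})^2]-2\,\mathbb E_{e^*}[f\cdot(Y-f_{\mathrm{SB}})].$$

The two displays prove the claim. ∎

### A.4 Proof of Thm. 6

**Lemma 11.** *Let $T$ be free and $T'\subseteq T$. For $k\in T'$, let $a_k$ be a measurable assignment that uses only $x_{\mathrm{PA}(k)\setminus\{Y\}}$, and let $\Gamma$ be the set of $x$ that satisfy all these assignments. Let $g$ be bounded and measurable, with $g(x)<g(x')$ whenever $x\notin\Gamma$ and $x'\in\Gamma$. Obtain $e^a$ from $e$ by using $a_k$ for each $k\in T'$. If $\mathbb P_e(X\in\Gamma)=1$, then $\mathbb P_e=\mathbb P_{e^a}$. Otherwise, $\mathbb E_e[g(X)]<\mathbb E_{e^a}[g(X)]$.*

*Proof.* Run $e$ and $e^a$ with the same noises. The covariates under $e^a$ always lie in $\Gamma$. If those under $e$ also do, the two realizations coincide, by induction along a topological order. If they do not, $g$ is strictly larger under $e^a$. ∎

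*Proof of Thm. 6.* Apply Lem. 11 with $T'=T$ and $g(x)=u(f_a(x),x)$. It shows that $a$ is a best response to $f_a$ and that every best response has law $\mathbb P_a$. Since $f_a=f_{\mathrm{SB}}$ almost surely under this law, $L(f_a)=r(a)$.

For any $e$, the risk $r(e)$ is the average of the risks obtained by freezing the noises of all targets. So some frozen environment has risk at most $r(e)$. Setting the targets in $I$ to constants does not change this risk, and yields a plan. Hence $\inf_ar(a)=\inf_er(e)$. Under (4), Thm. 4 gives the matching bound $L^*\ge\inf_er(e)$. ∎

### A.5 Proof of Thm. 7

It suffices to consider tables with all entries in $(0,1)$. For these, the construction in A.1 gives $0<f_{\mathrm{SB}}<1$ on a finite set. Thus $r(e)=\mathbb E_e[f_{\mathrm{SB}}(1-f_{\mathrm{SB}})]$ is bounded away from zero. We write $\oplus$ for addition modulo 2.

**Step 1: a statistic that the follower does not observe.** There is $j\in I$ for which one of the following cases applies. In each case we define a statistic $Z$.

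- (a) Some $i\in\mathrm{CH}(Y)\setminus T$ is not a parent of $j$. Set $Z=X_i$.
- (b) Some $s\in S\setminus K_T(j)$ is a parent of $Y$. Set $Z=X_s$.
- (c) Some $s\in S\setminus K_T(j)$ is a parent of a node $i\in\mathrm{CH}(Y)\cap N$. Set $Z=X_s\oplus X_i$.

Indeed, if the first part of (4) fails, a non-target child of $Y$ descends from some $j\in I$, and (a) holds by acyclicity. If the second part fails, take $s\in S\setminus K_T(j)$. Then (a) holds if $s$ is a child of $Y$, and (b) or (c) holds otherwise.

In cases (b) and (c), there is a directed path $k_0\to\dots\to k_n=s$ in $N\setminus K_T(j)$, with $n\ge0$, $k_0\notin T$ and $k_1,\dots,k_n\in T$. To find it, walk backwards from $s$. By Def. 3, every target in $N\setminus K_T(j)$ has a parent in that set. No node of the path is a parent of $j$.

Define assignments $a_k$ for $k\in T\setminus\{j\}$ as follows. Each of $k_1,\dots,k_n$ copies its predecessor, and all other such targets equal $0$. Let $\Gamma$ be as in Lem. 11. Let $\mathbb P^m$ be the law under these assignments together with $X_j:=m$, and put $O=X_{\mathrm{PA}(j)\setminus\{Y\}}$.

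The law of $(Y,O)$ under $\mathbb P^m$ does not depend on $m$. Its support is $\{0,1\}\times\mathcal O$ for a set $\mathcal O$ that does not depend on the tables, because the tables are positive and no $a_k$ uses $Y$. For $o\in\mathcal O$, define

$$p^m_y(o)=\mathbb P^m(Z=1\mid Y=y,\,O=o).$$

**Step 2: genericity.** We claim that, for almost all tables,

$$p^m_0(o)\ne p^m_1(o)\qquad\text{for all }m\in\{0,1\}\text{ and }o\in\mathcal O.\tag{9}$$

After clearing denominators, each of these finitely many conditions says that a polynomial in the table entries is nonzero. It therefore suffices to exhibit one choice of tables that satisfies (9).

Let $\eta\sim\mathrm{Ber}(1/4)$. Let all non-target variables be independent fair coins, with one exception:

$$\text{(a) }X_i:=Y\oplus\eta,\qquad\text{(b) }Y:=X_s\oplus\eta,\qquad\text{(c) }X_i:=Y\oplus X_s\oplus\eta.$$

In each case $Z=Y\oplus\eta$. Moreover, $\eta$ is independent of $(Y,O)$ under $\mathbb P^m$. In (a), only $X_i$ depends on $\eta$, and it is not part of $O$. In (b) and (c), $\eta$ enters $(Y,O)$ only through $X_{k_0}\oplus\eta$, and the fair coin $X_{k_0}$ enters in no other way. Hence $p_1^m(o)=3/4$ and $p_0^m(o)=1/4$, which proves the claim.

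For these tables, $r$ is constant. In case (a) with $i\in D$, $Y$ is a fair coin independent of $X_N$ in every environment, so $r=1/4$. In all other cases, $Z$ is a function of $X_N$, and $\eta$ is independent of $X_N$ in every environment, so $r=3/16$.

**Step 3: the predictor.** Assume (9). For $x\in\Gamma$, let $m=x_j$, and let $z$ and $o$ be the values of $Z$ and $O$ at $x$. Set

$$\tau(x)=\Big(z-\frac{p_0^m(o)+p_1^m(o)}2\Big)\operatorname{sign}\big(p^m_m(o)-p^m_{1-m}(o)\big).$$

Then $|\tau|\le1$. The conditional mean $\mathbb E^m[\tau(X)\mid Y=y,O=o]$ is positive for $m=y$ and negative for $m\ne y$. For $0<\theta<(1-\kappa)/2$, define

$$f(x)=\Big(\frac{1-\kappa}2+\kappa x_j+\theta\tau(x)\Big)\mathbf 1\{x\in\Gamma\}\in[0,1].$$

The follower's payoff $f(x)-\kappa x_j$ is positive on $\Gamma$ and nonpositive outside it. By Lem. 11, it suffices to consider environments that use the assignments $a_k$.

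In such an environment, the utility is $(1-\kappa)/2+\theta\,\mathbb E_e[\tau(X)]$. The value of $X_j$ is chosen from $(Y,O)$ and independent noise. So, given $(Y,O,X_j)=(y,o,m)$, the law of $X$ is $\mathbb P^m(\cdot\mid Y=y,O=o)$. The utility is therefore maximal exactly when $X_j=Y$ almost surely.

Thus $f$ is admissible, and $|Y-f(X)|\le(1-\kappa)/2+\theta$ almost surely at every best response. Letting $\theta\downarrow0$ gives $L^*\le(1-\kappa)^2/4$. ∎

### A.6 Proof of Cor. 8

For (i), sufficiency is Thm. 4. Necessity follows from the tables in Step 2 of A.5 with $\kappa=1/2$, for which $L^*\le1/16<3/16\le r$.

For (ii), the additional condition makes the law of $X_S$, and hence $r$, constant. So the two conditions suffice, and (4) is necessary by (i).

Now suppose that a target lies in $S$ or among its ancestors. Take a shortest directed path from $T$ to $\{Y\}\cup(\mathrm{CH}(Y)\cap N)$, and call its first node $k$. Its inner nodes are not targets; let each copy its predecessor. Use binary variables, the Brier score and $V_e(f)=\mathbb E_e[f(X)]$. Let all non-target variables off the path be independent fair coins.

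- If the path ends at $Y$, let $Y\sim\mathrm{Ber}(1/4+X_k/4)$ given its parents. Every best response to $f_{\mathrm{SB}}$ has $X_k=1$ almost surely.
- If it ends at a child $i$ of $Y$, let $X_i=Y\oplus\eta$ with $\eta\sim\mathrm{Ber}(1/4)$ when $X_k=0$, and let $X_i$ be a fair coin otherwise. Then $\mathbb E_e[f_{\mathrm{SB}}]=1/2$ for all $e$, so every environment is a best response.

In both cases $L(f_{\mathrm{SB}})=1/4$ and $f_{\mathrm{SB}}>0$. A plan $a$ with $X_k=0$ has $r(a)=3/16$. The first part of Thm. 6 with $q_0=0$ gives $L(f_a)=3/16<L(f_{\mathrm{SB}})$. ∎

### A.7 Proof of Thm. 9

Set

$$\xi=\frac{\varepsilon_Y}{\sigma_Y^2}-\sum_{i\in C}\frac{b_i\varepsilon_i}{\sigma_i^2}\sim\mathcal N(0,J).$$

Substituting (5) gives $Y-f^\circ(X)=\xi/J$ in every environment. This proves (i) and shows that $\mathbb E_e[f^\circ(X)]=\mathbb E_e[Y]$.

For (ii), fix an admissible $f$ and $e\in\mathcal E^*(f)$. We may assume $R_e(f)<\infty$. Then $\Delta=f-f^\circ$ is square-integrable under $\mathbb P_e$.

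**Step 1: shifts act as exponential tilts.** Write $X^e(\varepsilon)$ for the covariates under $e$ as a function of the noise vector. Let $v$ have entries $v_Y=1$, $v_i=-b_i$ for $i\in C$, and zero elsewhere. Then

$$X^{e_t}(\varepsilon)=X^e(\varepsilon+tv).$$

This follows by induction along a topological order. On the right, the response is larger by $t$. For $i\in C$, the shift of $\varepsilon_i$ cancels this change. Each $j\in I$ receives the same inputs on both sides. No other assignment uses $Y$.

The density of $\varepsilon+tv$ with respect to the law of $\varepsilon$ is $\Lambda_t=\exp(t\xi-t^2J/2)$, and $\xi(\varepsilon+tv)=\xi(\varepsilon)+tJ$. Therefore

$$\psi(t):=\mathbb E_{e_t}[\Delta(X)]=\mathbb E_e[\Delta(X)\Lambda_t],\qquad\psi'(t)=\mathbb E_e[\Delta(X)(\xi-tJ)\Lambda_t]=\mathbb E_{e_t}[\Delta(X)\xi].$$

Here $\psi$ is continuously differentiable, because $t\mapsto\Lambda_t$ is smooth in $L^2$. Since $Y-f(X)=\xi/J-\Delta(X)$,

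$$\rho(t):=R_{e_t}(f)-\frac1J=\mathbb E_{e_t}[\Delta(X)^2]-\frac2J\psi'(t).\tag{10}$$

Neither $\mathbb E_{e_t}[Y]$ nor $c(e_t)$ depends on $t$. As $e=e_0$ is a best response,

$$\lambda\rho(t)+\beta\psi(t)\le\lambda\rho(0)+\beta\psi(0)\qquad\text{for all }t\in\mathbb R.\tag{11}$$

**Step 2: the case $\lambda=0$, $\beta\ne0$.** By (11), $\psi'(0)=0$. Then (10) gives $R_e(f)=1/J+\mathbb E_e[\Delta(X)^2]$, which proves (ii).

**Step 3: the case $\lambda>0$.** Suppose, for a contradiction, that $\rho(0)\le0$ and $\mathbb E_e[\Delta(X)^2]>0$. By (10), $\psi'(0)>0$. Put $z_0=\psi(0)$, $\gamma=\beta/\lambda$ and $p(z)=z^2+\gamma(z-z_0)$. By (11), $-\rho(t)\ge\gamma(\psi(t)-z_0)$. Together with (10) and Jensen's inequality, this gives

$$\psi'(t)\ge\frac J2\,p(\psi(t))\qquad\text{for all }t\in\mathbb R.\tag{12}$$

The quadratic $p$ is strictly convex and $p(z_0)\ge0$. It is therefore positive on $(z_0,\infty)$ or on $(-\infty,z_0)$.

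In the first case, choose $t_1>0$ with $\psi(t_1)>z_0$. By (12), $\psi$ is increasing on $[t_1,\infty)$, and for all $t\ge t_1$,

$$\frac J2(t-t_1)\le\int_{\psi(t_1)}^{\infty}\frac{dz}{p(z)}<\infty.$$

In the second case, choose $t_1<0$ with $\psi(t_1)<z_0$. By (12), $\psi$ is increasing on $(-\infty,t_1]$, and for all $t\le t_1$,

$$\frac J2(t_1-t)\le\int_{-\infty}^{\psi(t_1)}\frac{dz}{p(z)}<\infty.$$

Both inequalities fail for large $|t|$. So either $R_e(f)>1/J$, or $\Delta(X)=0$ almost surely and $R_e(f)=1/J$. This proves (ii).

**Step 4: the case $\lambda=\beta=0$.** Every $e_t$ is a best response. If $L(f)\le1/J$, then $\rho(t)\le0$ for all $t$, so (12) holds with $\gamma=0$. The argument of Step 3 gives $\Delta(X)=0$ almost surely under $e$. Since $e\in\mathcal E^*(f)$ was arbitrary, (ii) follows.

**Step 5: proof of (iii).** Both $f^\circ$ and $f_{\mathrm{SB}}$ have constant risk and mean $\mathbb E_e[Y]$, so both are admissible. By (i) and (ii), $f^\circ$ solves the game. By (6) and Gaussian conditioning,

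$$r(e)=\Big(\frac1{\sigma_Y^2}+\sum_{i\in C\cap N}\frac{b_i^2}{\sigma_i^2}\Big)^{-1}.$$

Since all $b_i$ are nonzero, this equals $1/J$ if and only if $C\subseteq N$, that is, if and only if $\mathrm{CH}(Y)\cap D=I$. ∎
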